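# Game Mining in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Full Extraction from Three or More Players with Two Dominated Actions Each

**Abstract.** A game miner offers outcome-contingent contracts to the players of a finite game. For two players, Bono and Wolpert showed that if acceptance is a dominant strategy, her profit is at most the maximal total payoff minus the players' minmax payoffs. We show that this bound is the exact supremum for any number of players, each with at least two actions, when the miner can select among equilibria. Our main result dispenses with that selection. Suppose there are at least three players, and each has two actions that are never best responses. Then the miner can make acceptance strictly dominant and earn arbitrarily close to the bound, whichever equilibria are played on and off the path. Consequently, she earns exactly the bound in every subgame perfect equilibrium of the mining game. Transfers are unrestricted in size. The guarantee can fail with two players, and it can fail with one such action per player. We also find the exact guaranteed profit in two-player games in which each player has a strictly dominant action and at least three actions.

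## 1 Introduction

### 1.1 How to Mine a Game without Choosing the Equilibrium

Bono and Wolpert (2014), henceforth BW, study an outside party who profits from a game by contracting with its players. In their last and most favorable bargaining structure, this *game miner* makes the offers. Each contract then has two jobs. If everybody signs, it must help produce a large total payoff. If somebody refuses, it must help punish him. The difficulty is that payments depend only on the actions taken, so a contract cannot ask who else has signed.

**Example 1.** Each of $n$ firms spends $a_i\in\{0,1,2\}$ on cleaning a shared river. Any positive amount stops the firm's pollution, which benefits only the other firms:
$$U_i(a)=\frac{2\,\#\{k\ne i:a_k>0\}}{n-1}-a_i .$$
Spending nothing is strictly dominant, so without contracts every firm earns $0$. This is also its minmax payoff. The maximal total payoff is $n$.

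Let $n=2$. To hold a refusing firm to $0$, the miner must let its rival answer zero spending with zero spending. If both contracts do this, then $(0,0)$ remains an equilibrium after both firms sign. We show that the miner cannot guarantee any positive profit here. For every $n\ge3$, however, she can guarantee a profit arbitrarily close to $n$.

Write $W$ for the maximal total payoff of a game and $v_i$ for player $i$'s minmax payoff, and put
$$\Pi^*=W-\sum_i v_i .$$
The final proposition of BW (their Section 4.4) concerns two players and offers that are weakly dominant to accept. It bounds the miner's profit by $\Pi^*$. Its proof does not show that the bound can be approached, and BW leave games with more players to future work. We strengthen their result in two steps.

1. In every finite game with at least two actions per player, the miner can approach $\Pi^*$ with strictly dominant acceptance, provided that she selects the equilibria.
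2. If there are at least three players, each with two actions that are never best responses, she can do so *however* the equilibria are selected.

The second statement is the main result. Strictly dominated actions are never best responses, and we assume nothing else about payoffs. In particular, the two actions may have arbitrary effects on others and may be needed for efficiency or for punishment. Action sets may differ in size, and the harshest punishments may be mixed.

### 1.2 Related Literature

The closest work is BW, whose contracts and timing we keep. Ramírez et al. (2023) develop related schemes, with offers to one player of a $2\times2$ game, and study how learning agents respond. In Jackson and Wilkie (2005) the players themselves offer side-payments. Monderer and Tennenholtz (2004) and Dal Bó (2007) show how an outsider can steer play cheaply by promising payments that depend on the whole action profile. Their outsider pays the players, whereas the miner needs their consent to charge them.

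Extraction by threatening a refuser with his worst outcome is a familiar idea [see Jehiel, Moldovanu and Stacchetti (1996) and Segal (1999)]. In those mechanisms, the principal's dealings with one agent can depend on the participation or messages of the others. The miner lacks that instrument. Unique implementation with bilateral contracts is studied by Segal (2003), Winter (2004), Bernstein and Winter (2012), Chan (2025) and Li (2025). These papers impose structure on the externalities, and ruling out bad equilibria typically costs the principal a rent. Under our hypotheses that rent can be made arbitrarily small.

Our construction borrows three devices. Kreps (1974, 1981) constructs games with a prescribed unique mixed equilibrium. Bubelis (1979), Datta (2003) and Daskalakis, Goldberg and Papadimitriou (2009) use one player's indifference to fix another's probabilities. Summing equilibrium conditions so that pairwise zero-sum terms cancel is standard for polymatrix games [see Cai et al. (2016)]. The new task is to make one list of payoff functions control all equilibria of $n+1$ different games, without adding players or actions.

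### 1.3 Overview

Section 2 sets out the model. Section 3 finds the maximal profit when the miner selects equilibria. Section 4 states and proves the main theorem. Section 5 shows that the guarantee can fail with two players or with one dominated action. Section 6 discusses what remains open.

## 2 Notation

The pre-contract game $\Gamma$ has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $X_i$ with $|X_i|\ge2$, and payoffs $U_i:X\to\mathbb R$, where $X=\prod_iX_i$. Players randomize independently, and functions on $X$ extend to mixed profiles by expectation. Put
$$w=\sum_iU_i,\qquad W=\max_{a\in X}w(a),\qquad v_i=\min_{\sigma_{-i}}\max_{a_i}U_i(a_i,\sigma_{-i}).$$
Fix a number $B>\max_{i,a}U_i(a)$. An action is *never a best response* if it is not a best response in $\Gamma$ to any mixed profile of the other players.

A contract for $i$ is a function $D_i:X\to\mathbb R$, his payment to the miner $G$. It is often easier to specify his net payoff $P_i=U_i-D_i$. An *offer* consists of one contract for each player. The mining game has three stages.

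- **Stage One:** $G$ publicly announces an offer.
- **Stage Two:** The players simultaneously accept or reject. The set $S$ of signers becomes public.
- **Stage Three:** The players play the game $\Gamma^S$, in which $i$'s payoff is $P_i$ if $i\in S$ and $U_i$ otherwise. The miner receives $\sum_{i\in S}D_i$.

A *selection* assigns a Nash equilibrium $\sigma^S\in NE(\Gamma^S)$ to every $S\subseteq N$. Acceptance is *weakly dominant* under a selection if
$$P_i(\sigma^{S\cup\{i\}})\ge U_i(\sigma^S)\qquad\text{for all } i \text{ and all } S\subseteq N\setminus\{i\}.$$
It is *strictly dominant* if all these inequalities are strict.

**Definition 1.** An offer is *robust* (*strictly robust*) if acceptance is weakly (strictly) dominant under every selection. Its *guaranteed profit* is $\min_{\sigma\in NE(\Gamma^N)}\sum_iD_i(\sigma)$. We write $\Pi^g$ for the supremum of the guaranteed profit over robust offers.

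## 3 Maximal Mining

We begin with BW's bound, for any number of players. Their formula is printed with the same player's payoff in both subtracted terms. We read it, as their proof indicates, with one term for each player, and we take the minima over mixed strategies.

**Proposition 1.** *After any offer, the miner earns at most $\Pi^*$ in every subgame perfect equilibrium of the remaining two stages. In particular, $\Pi^g\le\Pi^*$.*

*Proof.* If $i\notin S$, then $i$ earns at least $v_i$ in every equilibrium of $\Gamma^S$. Since he can reject, his equilibrium payoff is at least $v_i$. The payoffs of the players and the miner sum to at most $W$. ∎

If the miner chooses the selection, the bound is tight and dominance costs her nothing.

**Proposition 2.** *For every $\varepsilon>0$ there are an offer and a selection under which acceptance is strictly dominant and the miner earns more than $\Pi^*-\varepsilon$.*

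*Proof.* Each $P_i$ will be independent of $a_i$, so that signers are willing to play anything. For $S=N\setminus\{j\}$, let $\sigma^S$ consist of a minmax profile against $j$ and a best response of $j$. For smaller $S$, fix the signers' strategies arbitrarily and let the other players play an equilibrium of the induced game.

Player $i$ belongs to $2^{n-1}-1$ proper subsets of $N$, while $|X_{-i}|\ge2^{n-1}$. Hence there is a nonzero function $h_i:X_{-i}\to\mathbb R$ with $h_i(\sigma^S_{-i})=0$ whenever $i\in S\ne N$. Its extension to mixed profiles is a nonzero polynomial, so it is nonzero on an open dense set. We can therefore choose $\sigma^N$ with $w(\sigma^N)>W-\varepsilon$ and $h_i(\sigma^N_{-i})\neq0$ for every $i$. Set
$$P_i(a)=B+(v_i+\varepsilon-B)\,\frac{h_i(a_{-i})}{h_i(\sigma^N_{-i})}.$$

If some other player rejects, acceptance gives $i$ the payoff $B$, which exceeds every payoff of $\Gamma$. If all others accept, acceptance gives $v_i+\varepsilon$ and rejection gives $v_i$. The profit exceeds $\Pi^*-(n+1)\varepsilon$, and $\varepsilon$ was arbitrary. ∎

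These contracts depend entirely on the selection: once everybody has signed, every profile is an equilibrium. We now remove that dependence.

## 4 Game Mining in Every Equilibrium

**Theorem 1.** *Let $n\ge3$, and suppose that every player has at least two actions that are never best responses. Then for every $\varepsilon>0$ there is a strictly robust offer whose guaranteed profit exceeds $\Pi^*-\varepsilon$. Hence $\Pi^g=\Pi^*$.*

The contracts have three parts. The first is a signalling game built from rock-paper-scissors. It fixes the probabilities of each player's two special actions at values that depend on who, if anyone, has refused. The second, of much smaller weight, distributes the remaining probability. The third does not affect play and makes acceptance dominant.

### 4.1 A Signalling Game

Fix $\varepsilon>0$ and a profile $a^*$ with $w(a^*)=W$. For each $i$, choose two actions $d_i,e_i$ that are never best responses, named so that $d_i\ne a_i^*$. Call the actions in $O_i=X_i\setminus\{d_i,e_i\}$ *ordinary*. In equilibrium, a player who has not signed uses only ordinary actions. Let $b_i=a_i^*$ if $a_i^*$ is ordinary, and let $b_i$ be any ordinary action otherwise.

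Choose the following targets.

- A profile $\tau^0$ with $w(\tau^0)>W-\varepsilon$, in which each $\tau^0_i$ has support $\{b_i,e_i\}$.
- For each $j\in N$, a completely mixed profile $\tau^j$ of the players other than $j$, with $\max_{a_j}U_j(a_j,\tau^j)<v_j+\varepsilon$.

We sort each player's actions into three *classes*: $z$ for the ordinary actions, $d$ for $d_i$, and $e$ for $e_i$. Let $t^j$ be the profile of class distributions induced by $\tau^j$, for $j=0,\dots,n$. For $j\in N$, complete it by letting $t^j_j$ put probability one on $z$. For distinct $j,k\in N$ and each class $c$, define the positive numbers
$$\lambda_k=\frac{t^0_k(e)}{t^0_k(z)},\qquad \alpha^j_k(c)=\lambda_k\frac{t^j_k(z)}{t^j_k(c)}.$$
Let $K=\binom{n-1}{2}$. Fix $C\ge1$ with $\sum_j\sum_{k\ne j}\alpha^j_k(c)\le C$ for $c=d,e$.

The signalling game has parameters $\gamma,\eta\in(0,1)$, and each player chooses a class. Given the classes $c_{-i}$ of $i$'s opponents, let $T=\{k\ne i:c_k=z\}$ and $\lambda_T=\prod_{k\in T}\lambda_k$. Writing $\mathbf 1_c$ for the unit vector of class $c$, define $V_i=(V_i^z,V_i^d,V_i^e)$ by
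$$V_i=\begin{cases}0&\text{if }T=\emptyset,\\ \lambda_j\sum_{k\ne i,j}\alpha^j_k(c_k)\mathbf 1_{c_k}&\text{if }T=\{j\},\\ \lambda_T\mathbf 1_z&\text{if }|T|=2,\\ \eta\lambda_T\mathbf 1_z&\text{if }|T|\ge3.\end{cases}$$
Let $J_i$ be the indicator of $T=\emptyset$, and let $\nu_i$ be the number of $i$'s opponents who choose $d$. The payoffs are
$$\begin{aligned}H_i(z,c_{-i})&=V_i^e-V_i^d+J_i\,(\eta-\nu_i)/\eta^2,\\ H_i(d,c_{-i})&=\gamma\,(V_i^z-V_i^e),\\ H_i(e,c_{-i})&=V_i^d-V_i^z+KJ_i.\end{aligned}$$

A *$0$-equilibrium* is a Nash equilibrium of this game. For $j\in N$, a *$j$-equilibrium* is a mixed profile in which $j$ plays $z$ and every other player best responds. For a mixed profile $q$ we write $M_k=q_k(d)+q_k(e)$, and we also write $V_i$ for its expectation under $q$.

### 4.2 One Player Refuses

**Lemma 1.** *Fix $\gamma$ and $j\in N$. As $\eta\to0$, all $j$-equilibria converge to $t^j$.*

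*Proof.* Let $q$ be a $j$-equilibrium, and put $y_k(c)=\alpha^j_k(c)q_k(c)$ for $k\ne j$. For $i\ne j$ we have $J_i=0$ and
$$V_i=\lambda_j\Big(\sum_{k\ne i,j}y_k\prod_{l\ne i,j,k}M_l+\eta\beta_i\mathbf 1_z\Big),\tag{1}$$
where $\beta_i\ge0$ is bounded independently of $q$ and $\eta$. Let $\mu_i=\lambda_j\prod_{l\ne i,j}M_l$. Then $V_i^d,V_i^e\le C\mu_i$.

We first claim that $\lambda_kq_k(z)\le(2C/\gamma)M_k$ for every $k\ne j$. Suppose this fails for $k$, and take any $i\ne j,k$. Then
$$V_i^z>(2/\gamma)\max\{V_i^d,V_i^e\}.$$
If $\mu_i>0$, this follows from $V_i^z\ge\mu_i\lambda_kq_k(z)/M_k$. If $\mu_i=0$, at least two of $i$'s opponents surely play $z$, so $V_i^z>0=V_i^d=V_i^e$. The displayed inequality makes $d$ the unique best response of $i$. Thus all players other than $j$ and $k$ play $d$, and there is at least one of them. Then $V_k$ is a positive multiple of $\mathbf 1_d$, so $k$ plays only $e$, a contradiction.

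By the claim, the $M_k$ with $k\ne j$ stay bounded away from zero as $\eta\to0$. Now let $q$ be a limit of $j$-equilibria, and put $\hat y_k=y_k/M_k$. Each $i\ne j$ best responds to the payoffs given by (1) with $\eta=0$, that is, by
$$V_i=\mu_i\sum_{k\ne i,j}\hat y_k,\qquad \mu_i>0.$$

Define $RV=(V^e-V^d,\,V^z-V^e,\,V^d-V^z)$. The matrix $R$ is skew-symmetric, and its kernel is spanned by $(1,1,1)$. Player $i$'s three payoffs have the same signs as the entries of $RV_i$, and those entries sum to zero. So if $RV_i\ne0$, every class that $i$ uses has a positive entry, and $\hat y_i\cdot RV_i>0$. But skew-symmetry gives
$$\sum_{i\ne j}\mu_i^{-1}\,\hat y_i\cdot RV_i=\sum_{i\ne j}\ \sum_{k\ne i,j}\hat y_i\cdot R\hat y_k=0 .$$
Hence $RV_i=0$ for all $i\ne j$.

With $\bar y=\sum_{k\ne j}\hat y_k$, this says $R\hat y_i=R\bar y$. Summing over $i$ gives $(n-2)R\bar y=0$, so $R\hat y_i=0$. The three entries of $y_i$ are therefore equal, which means that $q_i=t^j_i$. ∎

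### 4.3 Everybody Signs

The terms containing $J_i$ vanish as soon as an opponent refuses. When everybody signs, they take control. Class $d$ then serves as an alarm: a player uses it when the others play $z$ too often, and the alarm drives them away from $z$.

**Lemma 2.** *For every $\delta>0$ there is $\gamma$ such that, for all sufficiently small $\eta$, every $0$-equilibrium is within $\delta$ of $t^0$.*

*Proof.* Take $\gamma\le2^{-n}/(4C)$. Throughout, $\eta\le\gamma/2$ is below a threshold that may depend on $\gamma$ but not on the equilibrium. Let $q$ be a $0$-equilibrium.

*Step 1: normalization.* Suppose $M_j=0$ for some $j$. Then $q$ is a $j$-equilibrium, so by Lemma 1 it is close to $t^j$. The expectation of $J_j\nu_j$ is therefore bounded away from zero. As $\eta\to0$, player $j$'s payoff from $z$ tends to $-\infty$ while his payoff from $d$ stays bounded. This contradicts $M_j=0$.

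So every $M_k$ is positive, and we may define
$$x_k=\frac{\lambda_kq_k(z)}{M_k},\qquad r_k=\frac{q_k(d)}{M_k},\qquad s_i=\sum_{k\ne i}r_k .$$
The profile $t^0$ corresponds to $x_k=1$ and $r_k=0$ for all $k$. Dividing $i$'s payoffs by $\prod_{k\ne i}M_k$ gives
$$\pi_i(z)=F_i^e-F_i^d+\frac{\eta-s_i}{\eta^2},\qquad \pi_i(d)=\gamma(Z_i-F_i^e),\qquad \pi_i(e)=F_i^d-Z_i+K .$$
Here, with $T$ ranging over subsets of $N\setminus\{i\}$,
$$Z_i=\sum_{|T|=2}\prod_{k\in T}x_k+\eta\sum_{|T|\ge3}\prod_{k\in T}x_k,$$
$$F_i^d=\sum_{j\ne i}x_j\sum_{k\ne i,j}\alpha^j_k(d)\,r_k,\qquad F_i^e=\sum_{j\ne i}x_j\sum_{k\ne i,j}\alpha^j_k(e)(1-r_k).$$
Both $F_i^d$ and $F_i^e$ lie between $0$ and $C\max_{j\ne i}x_j$. Comparing $z$ with $d$, and $d$ with $e$, we obtain
$$x_i>0\ \Longrightarrow\ s_i\le\eta+\eta^2(2F_i^e-\gamma Z_i),\tag{2}$$
$$r_i<1\ \Longrightarrow\ (1+\gamma)Z_i\le K+\gamma F_i^e+F_i^d,\tag{3}$$
$$r_i>0\ \Longrightarrow\ (1+\gamma)Z_i\ge K.\tag{4}$$

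Number the players so that $x_1\ge\dots\ge x_n$. Then $Z_1\le Z_n$. If $x_1=0$, then $\pi_i(e)=K>0=\pi_i(d)$ for every $i$, so all $r_i$ vanish. This gives $\pi_i(z)=1/\eta>K$, a contradiction. Hence $x_1>0$.

*Step 2: players other than $1$ rarely use $d$.* Suppose $x_2>K+2C/\gamma$. For $k\ge3$ we then have $Z_k\ge x_1x_2>K+2Cx_1$, so $r_k=1$ by (3). Only the terms with $k=2$ and $j\ge3$ remain in $F_1^e$, so $F_1^e\le Cx_3$. Since $Z_1\ge x_2x_3$, (2) gives $s_1\le\eta$. This contradicts $r_3=1$.

Thus $x_2\le K+2C/\gamma$, and (2) gives $s_1\le\eta+2C(K+2C/\gamma)\eta^2$. For small $\eta$ it follows that
$$s_1\le\Big(1+\frac1{n-1}\Big)\eta,\qquad r_k\le2\eta<1\quad(k\ge2).\tag{5}$$
Now (3) for player $n$ gives $x_1x_2\le K+2Cx_1$. Considering $x_1\ge1$ and $x_1<1$ separately, we get
$$x_2\le A:=K+2C .$$

*Step 3: player $1$ uses $d$.* Suppose $r_1=0$, and let $k\ge2$ have the largest $r_k$. By (5),
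$$s_k=s_1-r_k\le\Big(1-\frac1{n-1}\Big)s_1\le\eta-\frac{\eta}{n^2}.$$
Every $r_l$ is at most $2\eta$, so for small $\eta$ we have $F_k^e\ge2F_k^d$, term by term. Therefore
$$\pi_k(z)-\pi_k(e)\ge\frac1{n^2\eta}-K>0 .$$
This is impossible, because $r_k<1$ means that $k$ uses $e$. Hence $r_1>0$.

*Step 4: the $x_k$ are nearly equal.* By (4), $Z_1\ge K/2\ge1/2$. This forces $x_2\ge2^{-n}$. Separating the terms of $F_n^d$ that contain $r_1$ gives
$$F_n^d\le2\eta Cx_1+CAr_1 .\tag{6}$$
By (3) and (6),
$$2^{-n}x_1\le Z_n\le K+(\gamma+2\eta)Cx_1+CA .$$
Since $(\gamma+2\eta)C\le2^{-n-1}$, we conclude that $x_1\le A':=2^{n+1}(K+CA)$. Because $x_2>0$, we can apply (2) to player $2$ and obtain $r_1\le s_2\le\eta+2CA'\eta^2$.

So all $r_k$ are $O(\eta)$, and (3), (4) and (6) give
$$K\le(1+\gamma)Z_1\le(1+\gamma)Z_n\le K+O(\gamma+\eta),$$
with constants independent of $\gamma$ and $\eta$.

Let $\gamma\to0$, with $\eta$ below its threshold, and take any limit of the bounded vectors $(x,r)$. In the limit $r=0$, $x_2>0$, and
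$$\sum_{2\le k<l\le n}x_kx_l=\sum_{1\le k<l\le n-1}x_kx_l=K .$$
The two sums differ by $(x_1-x_n)(x_2+\dots+x_{n-1})$, so all $x_k$ are equal. Since $K=\binom{n-1}2$, their common value is $1$. Every limit is therefore $t^0$, which proves the lemma. ∎

### 4.4 Choosing among Ordinary Actions

The signalling game fixes only the probabilities of the classes. A punishment also requires the right mixture of ordinary actions. We fix these mixtures through pairwise bets among the punishers. At most one punisher is left unconstrained, and he is paid to minimize the refuser's payoff.

Say that $i$ *follows* a function $Q_i:X\to\mathbb R$ at $\sigma$ if every ordinary action that he uses maximizes $Q_i(\cdot,\sigma_{-i})$ over $O_i$.

**Lemma 3.** *There are functions $Q_1,\dots,Q_n$ on $X$ with the following properties.*

*(a) If $j\in N$, the profile $\sigma$ has class distributions $t^j$, and every $i\ne j$ follows $Q_i$, then $U_j(\sigma)<v_j+2\varepsilon$.*

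*(b) If $\sigma$ has class distributions $t^0$ and every $i$ follows $Q_i$, then $\sigma=\tau^0$.*

*Proof.* We first obtain (a) for a single $j$, using functions of the form
$$Q_i^j(a)=\sum_{k\ne i}Q^j_{ik}(a_i,a_k),\qquad i\ne j.$$
Write $\tau=\tau^j$. A *slot* is a pair $(i,p)$ with $i\ne j$ and $p\in O_i\setminus\{b_i\}$. Match slots of different players in disjoint pairs for as long as possible. All unmatched slots then belong to one player $\ell\ne j$. If there are none, choose $\ell\ne j$ arbitrarily.

Start with all $Q_i^j$ equal to zero. For each matched pair $(i,p),(k,p')$, taken in an arbitrary order, add
$$\mathbf 1[a_i=p]\big(\mathbf 1[a_k=p']-\tau_k(p')\big)\ \text{ to }Q_i^j,\qquad -\mathbf 1[a_k=p']\big(\mathbf 1[a_i=p]-\tau_i(p)\big)\ \text{ to }Q_k^j .$$
Let $u(a_\ell,a_j)$ be $j$'s payoff in $\Gamma$ when the players other than $\ell$ and $j$ use $\tau$. Add $-\kappa u(a_\ell,a_j)$ to $Q^j_\ell$, where $\kappa>0$.

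Suppose $\sigma$ has class distributions $t^j$ and each $i\ne j$ follows $Q_i^j$. Put $\xi_i=\sigma_i-\tau_i$ and $f_i(p)=Q_i^j(p,\sigma_{-i})$. The vector $\xi_i$ is supported on $O_i$ and sums to zero, so
$$g_i:=\sum_{p}\xi_i(p)f_i(p)=\sum_{p\in O_i}\tau_i(p)\Big(\max_{O_i}f_i-f_i(p)\Big)\ge0 .$$
The two contributions of each matched pair cancel in $\sum_ig_i$, leaving
$$\sum_{i\ne j}g_i=\kappa\big(u(\tau_\ell,\sigma_j)-u(\sigma_\ell,\sigma_j)\big).$$
It follows that $u(\sigma_\ell,\sigma_j)\le u(\tau_\ell,\sigma_j)<v_j+\varepsilon$, and that every $g_i$ is $O(\kappa)$, uniformly in $\sigma$.

Since $\tau$ is completely mixed, $f_i(p)-f_i(b_i)=O(\kappa)$ for every slot $(i,p)$. If this slot is matched with $(k,p')$, the same difference equals $\pm\xi_k(p')+O(\kappa)$. So $\xi$ is $O(\kappa)$ at every matched slot, and hence $\sigma_i=\tau_i+O(\kappa)$ for all $i\ne\ell,j$. Therefore $U_j(\sigma)=u(\sigma_\ell,\sigma_j)+O(\kappa)$, which is below $v_j+2\varepsilon$ once $\kappa$ is small.

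We now merge the $n$ constructions. Fix $i\ne k$. For $j\ne i$, let $I^j$ be the indicator that the set of players outside $\{i,k\}$ who choose class $z$ is exactly $\{j\}\setminus\{k\}$. Then $I^j(t^j)>0$. If $j\ne k$, we also have $I^{j'}(t^j)=0$ for every $j'\ne j$, because $j$ surely chooses $z$ under $t^j$. So the matrix $(I^{j'}(t^j))_{j,j'\in N\setminus\{i\}}$ is triangular when $k$ is listed first, and it is invertible.

There are therefore linear combinations $\varphi^j_{ik}$ of these indicators such that, for $j,j'\in N\setminus\{i\}$, the expectation $\varphi^j_{ik}(t^{j'})$ is $1$ if $j'=j$ and $0$ otherwise. Define
$$Q_i=\sum_{j\ne i}\sum_{k\ne i}\varphi^j_{ik}Q^j_{ik}+L\,J_i\,\mathbf 1[a_i=b_i].$$
The factors $\varphi^j_{ik}$ and $Q^j_{ik}$ depend on disjoint sets of players, so their expectations multiply. Under $t^j$ with $j\in N\setminus\{i\}$ we have $J_i=0$, and hence $Q_i(\cdot,\sigma_{-i})=Q_i^j(\cdot,\sigma_{-i})$. This gives (a).

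Under $t^0$ the expectation of $J_i$ is positive. So for large $L$ the action $b_i$ is the unique maximizer over $O_i$, which gives (b). ∎

### 4.5 G Makes the Offers

*Proof of Theorem 1.* For each positive integer $m$, use Lemma 2 to choose $\gamma$, and then Lemmas 1 and 2 to choose $\eta$, so that every $j$-equilibrium is within $1/m$ of $t^j$ for $j=0,\dots,n$. Call the resulting payoffs $H_i^m$, viewed as functions on $X$.

Provisionally give each signer the net payoff $H_i^m+\omega Q_i$. A player who refuses chooses class $z$. So as $\omega\to0$, every limit of equilibria of $\Gamma^{N\setminus\{j\}}$ induces a $j$-equilibrium, and every limit of equilibria of $\Gamma^N$ induces a $0$-equilibrium. By compactness, we can fix $\omega_m>0$ such that all equilibria of these $n+1$ games have class distributions within $2/m$ of their targets.

Since $H_i^m$ does not distinguish among ordinary actions, every signer follows $Q_i$ in equilibrium. This property passes to limits as $m\to\infty$, because $Q_i$ does not depend on $m$. Lemma 3 and compactness now give two facts.

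- For large $m$, every equilibrium of $\Gamma^{N\setminus\{j\}}$ gives $j$ less than $v_j+2\varepsilon$.
- All equilibria of $\Gamma^N$ converge to $\tau^0$ as $m\to\infty$.

The actual offer is
$$P_i=\rho\,(H_i^m+\omega_mQ_i)+\Big[B+(v_i+3\varepsilon-B)\frac{J_i}{J_i(\tau^0)}\Big],\qquad\rho>0 .$$
The bracket does not depend on $a_i$, so every $\Gamma^S$ has the same equilibria as under the provisional payoffs.

Fix $m$ so large that the first fact holds and that, in every equilibrium of $\Gamma^N$, the total payoff $w$ exceeds $W-\varepsilon$ and each expected bracket is within $\varepsilon/2$ of $v_i+3\varepsilon$. Then fix $\rho$ so small that the first term of $P_i$ is everywhere less than $\min\{\varepsilon/2,\ B-\max_{k,a}U_k(a)\}$ in absolute value.

Consider player $i$ under an arbitrary selection. If another player rejects, then $J_i=0$, and acceptance gives $i$ more than any payoff of $\Gamma$. If all others accept, acceptance gives him strictly between $v_i+2\varepsilon$ and $v_i+4\varepsilon$, while rejection gives less than $v_i+2\varepsilon$. So the offer is strictly robust. Its guaranteed profit exceeds $\Pi^*-(4n+1)\varepsilon$, and $\varepsilon$ was arbitrary. ∎

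The theorem determines the miner's payoff in the whole three-stage game, with no restriction on the offers she may make.

**Corollary 1.** *Under the hypotheses of Theorem 1, the mining game has a subgame perfect equilibrium, and the miner earns exactly $\Pi^*$ in every such equilibrium.*

*Proof.* She earns at most $\Pi^*$ by Proposition 1. She cannot earn less, since she could then deviate to an offer from Theorem 1.

For existence, let her offer the constant net payoffs $P_i=v_i$. Everybody signs and plays $a^*$, a lone refuser is held to his minmax payoff, and any equilibria are played in the other subgames. After every other offer, use any subgame perfect equilibrium of the finite continuation game. The miner earns $\Pi^*$, and by Proposition 1 no deviation gives her more. ∎

## 5 Limits on Game Mining

### 5.1 Two Players

Lemma 1 uses the fact that a refuser leaves at least two signers behind. With two players only one signer remains, and this can be costly to the miner. We compute the cost exactly for a class of games that includes the example in Section 4.4 of BW.

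**Proposition 3.** *Let $n=2$, and suppose each player $i$ has at least three actions, one of which, $z_i$, is strictly dominant. Then*
$$\Pi^g=\max\Big\{0,\ W-\min_{(a_1,a_2)\ne(z_1,z_2)}\big[U_1(z_1,a_2)+U_2(a_1,z_2)\big]\Big\}.$$

*Proof.* Write $z=(z_1,z_2)$. For a profile $a$, put $c_1=U_1(z_1,a_2)$ and $c_2=U_2(a_1,z_2)$.

Take a robust offer, and let $a_i$ be a best response to $z_{-i}$ under $P_i$. Then $(a_i,z_{-i})\in NE(\Gamma^{\{i\}})$. By robustness, each player $i$ earns at least $c_i$ in every equilibrium of $\Gamma^N$, so the profit is at most $W-c_1-c_2$. If $a=z$, then $z$ is an equilibrium of $\Gamma^N$, and the profit there is at most $w(z)-c_1-c_2=0$. This proves the upper bound.

The offer $D_i=-\varepsilon$ is strictly robust, so $\Pi^g\ge0$. Now fix $a\ne z$ and an efficient profile $a^*$. Choose three-element sets $Y_i\supseteq\{z_i,a_i,a_i^*\}$, and a profile $\tau$ with support $Y_1\times Y_2$ and $w(\tau)>W-\varepsilon$.

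Label each $Y_i$ by the residues modulo $3$ so that $a_1=z_2+1$ and $a_2=z_1+1$. To do so, give $z_2$ the label $0$. Give $z_1$ the label $1$ if $a_1$ and $z_1$ are the same action, the label $2$ if $a_2$ and $z_2$ are the same action, and the label $0$ otherwise.

When $i$ plays $p\in Y_i$ against $p'\in Y_{-i}$, let his net payoff be $\pm1/\tau_{-i}(p')$ if $p=p'\pm1$, and $0$ if $p=p'$. Extend these payoffs so that actions outside $Y_i$ are strictly dominated. Dividing each mixed strategy coordinatewise by $\tau_i$ and normalizing turns equilibria of this game into equilibria of rock-paper-scissors. Hence $\tau$ is the unique equilibrium of $\Gamma^N$. Also, $(a_i,z_{-i})$ is the unique equilibrium of $\Gamma^{\{i\}}$.

Because $\tau_{-i}$ is not concentrated on $z_{-i}$, we can add to $i$'s net payoff a function of his opponent's action so that he earns $c_i+\varepsilon$ at $\tau$ and $B$ at $(a_i,z_{-i})$. This changes no equilibria. The resulting offer is strictly robust and earns more than $W-c_1-c_2-3\varepsilon$. ∎

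In Example 1 with $n=2$, Proposition 3 gives $\Pi^g=0$ although $\Pi^*=2$. Each firm has two strictly dominated actions, so Theorem 1 does not extend to two players.

Corollary 1 also fails in this game. Given any offer, define $a_i$ as in the proof of the upper bound, and let $I=\{i:a_i>0\}$. Select $(a_i,z_{-i})$ in $\Gamma^{\{i\}}$, and select $(0,0)$ in $\Gamma^N$ if $I$ is empty. Let $p_i$ be the acceptance probabilities in an equilibrium of stage two. The total payoff $w$ is at most $2$, and it is zero unless some member of $I$ signs. Its expectation is thus at most $2\sum_{i\in I}p_i$. By rejecting, each firm secures at least $0$, and the rival of a firm $i\in I$ secures $2p_i$. So every offer has a continuation in which the miner earns at most zero, and the mining game has a subgame perfect equilibrium in which she earns nothing.

### 5.2 One Dominated Action

**Proposition 4.** *Let $n=3$, $X_i=\{0,1\}$ and $U_i(a)=-(a_1+a_2+a_3)$. Each player has one strictly dominated action, and $\Pi^g\le6-\frac13<6=\Pi^*$.*

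*Proof.* Here $W=0$ and $v_i=-2$. Identify a strategy with its probability of action $1$. Suppose a robust offer guarantees more than $6-\frac13$. For any $p\in NE(\Gamma^N)$ and any $p^j\in NE(\Gamma^{N\setminus\{j\}})$, robustness bounds the profit at $p$ by
$$-3\sum_ip_i+\sum_j\sum_{k\ne j}p^j_k .$$
So all such equilibria satisfy
$$p_i<\tfrac13,\qquad p^j_k>\tfrac23\quad(k\ne j).\tag{7}$$
We show that no net payoffs satisfy (7). By compactness, (7) survives small perturbations of the $P_i$. We may therefore assume that $g_i$, a signer's gain from playing $1$ rather than $0$, is nonzero against every pure profile.

The profile $(1,1,1)$ is not an equilibrium of $\Gamma^N$, so some player, say $1$, has $g_1(1,1)<0$. No equilibrium $p^1$ of $\Gamma^{\{2,3\}}$ is an equilibrium of $\Gamma^N$, so $g_1(p^1)>0$. Together with (7), this shows that $\Gamma^{\{2,3\}}$ has no pure equilibrium. Its best responses therefore cycle. Both signers mix in $p^1$, and one of $g_2(0,0)$ and $g_3(0,0)$ is negative. If $g_1(0,0)$ were negative as well, then $(0,0,0)$ would be an equilibrium with two signers, contrary to (7).

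Write $A,A_2,A_3,-E$ for the values of $g_1$ at $(a_2,a_3)=(0,0),(1,0),(0,1),(1,1)$. We have shown that $A,E>0$. Player $1$ uses action $1$ in $p^3$, so $(1-p^3_2)A+p^3_2A_2\ge0$. Hence $A_2\ge-A/2$, and likewise $A_3\ge-A/2$.

When players $2$ and $3$ choose action $1$ with odds $o_2$ and $o_3$, the gain $g_1$ has the sign of
$$A+A_2o_2+A_3o_3-Eo_2o_3 .$$
At $p$ this is nonpositive and both odds are below $\frac12$. Writing $A_k^+=\max\{A_k,0\}$, we get $A/2+A_2^+o_2+A_3^+o_3\le Eo_2o_3$. Thus both odds are positive, and $E\ge2(A+A_2^++A_3^+)$. At $p^1$ the expression is positive and both odds exceed $2$, so $E<A/4+(A_2^++A_3^+)/2$. These two inequalities are incompatible. ∎

## 6 Discussion

With three or more players who each have two dominated actions, multiplicity of equilibria gives the players no protection. The miner takes the entire surplus above their minmax payoffs. She could not do better even with contracts that refer to who has signed, since the proof of Proposition 1 applies to those contracts too. Actions that no player would choose in the original game are what make this possible.

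Several questions remain. We have not determined $\Pi^g$ for general two-player games, or for larger games that lack the required actions. Proposition 4 has three players, so it leaves open whether one dominated action suffices when there are more.

Finally, we follow BW in assuming risk neutrality and unrestricted transfers. Our contracts can specify very large payments, some at outcomes of small probability. It would be useful to know how quickly the guaranteed profit approaches $\Pi^*$ as a cap on payments is relaxed.
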